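# Maximizing Monotone Submodular Functions under a Uniform Constraint: Sharper Runtime Bounds for the GSEMO

Claude

*Autonomous unpublished manuscript*

**Abstract**

Selecting at most $r$ out of $n$ elements so as to maximize a monotone submodular function is a standard problem in the theory of evolutionary computation. Friedrich and Neumann proved that the multiobjective algorithm GSEMO finds a $(1-1/e)$-approximation in expected time $\mathcal O(n^2(\log n+r))$. This was later refined to $\mathcal O(nr(\log n+r))$, and to $\mathcal O(nr^2)$ if the algorithm starts from the empty set. We show that the unchanged algorithm reaches the same ratio in expected time $\mathcal O(n(\log n+r\log r))$, and in expected time at most $5en(r+1)$ from the empty set. We also prove worst-case lower bounds. The first upper bound is asymptotically tight for $r\le n^{1-\gamma}$, where $\gamma>0$ is any constant. The second is asymptotically tight for $r\le cn$, where $c>0$ is a small absolute constant.

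**Keywords**

Submodular functions, uniform constraint, multiobjective optimization, hypervolume indicator, drift analysis, lower bounds, runtime, theory.

## 1 Introduction

Approximation guarantees for evolutionary algorithms are often proved by waiting until mutation has reproduced each step of a greedy algorithm. Such a proof uses one individual and one bit flip at a time and ignores all other progress. The resulting bounds suggest that evolutionary search is much slower than the greedy algorithm it imitates. We examine whether this is true for submodular maximization.

Let $X$ be a ground set of size $n$ and let $1\le r\le n$ be an integer. The task is to maximize a function $f:2^X\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$, given by a value oracle, in the following setting:

- *Submodularity.* All $A,B\subseteq X$ satisfy $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$.
- *Monotonicity.* If $A\subseteq B$, then $f(A)\le f(B)$.
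- *Uniform constraint.* The feasible sets are those with at most $r$ elements.

We write $\mathrm{OPT}$ for the optimal value. An $\alpha$-approximation is a feasible set of value at least $\alpha\cdot\mathrm{OPT}$. The greedy algorithm finds a $(1-1/e)$-approximation with $\mathcal O(nr)$ evaluations (Nemhauser et al., 1978), and no larger constant ratio is possible with polynomially many evaluations (Nemhauser and Wolsey, 1978).

Friedrich and Neumann (2015, Theorem 2) showed that the global simple evolutionary multiobjective optimizer (GSEMO), started from a random solution, reaches this ratio in expected time $\mathcal O(n^2(\log n+r))$. They left open whether their runtime bounds are tight. The best published bounds for this algorithm that we know of are $\mathcal O(nr(\log n+r))$ for a random initial solution and $\mathcal O(nr^2)$ for an empty one (Wigney and Neumann, 2026; see also Qian et al., 2015).

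Smaller bounds have been obtained by changing the algorithm or by weakening the guarantee. The sliding window GSEMO of Neumann and Witt (2023) and the $(1+\lambda)$ EA of Neumann and Rudolph (2024) start from the empty set and find a $(1-1/e)$-approximation within $\mathcal O(nr\log n)$ evaluations with probability $1-o(1)$. Crawford (2021) studied a close relative of the GSEMO that also starts from the empty set. With a population of size $\mathcal O(r)$, its *expected value* is at least $(1-\varepsilon)(1-1/e)\mathrm{OPT}$ after $\mathcal O(nr\log(1/\varepsilon))$ evaluations. With biased parent selection, she obtains a similar guarantee after $\mathcal O(n\log(1/\varepsilon))$ evaluations. Guarantees on the expected value do not directly give a good bound on the time to reach the ratio $1-1/e$ itself. Even the greedy ratio $1-(1-1/r)^r$ exceeds $1-1/e$ by only $\Theta(1/r)$, so Markov's inequality yields a success probability of only $\Omega(1/r)$.

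We leave the selection and mutation of the GSEMO unchanged and obtain the following results in the setting above.

- Started from the *empty set*, the GSEMO finds a $(1-1/e)$-approximation in expected time at most $5en(r+1)$ (Theorem 2). This saves a factor of order $r$, is below the $\mathcal O(nr\log n)$ bounds for the modified algorithms, and has the same order as the cost of the greedy algorithm. For $r\le cn$, with $c>0$ a small absolute constant, there are instances that require expected time $\Omega(nr)$ (Theorem 1).
- Started from a *random solution*, as in Friedrich and Neumann (2015), it needs expected time $\mathcal O(n(\log n+r\log r))$ (Theorem 4). For $r\le n^{1-\gamma}$ and constant $\gamma>0$, this is tight in the worst case (Theorem 3). Thus the additional factor $\log r$ is a real cost of random initialization.
- For a random start, $r\le n^{1-\gamma}$, and $0\le\varepsilon\le c$, the worst-case expected time to reach the ratio $1-1/e-\varepsilon$ is $\Theta(n\log n+nr\log\min\{r,1/\varepsilon\})$ (Corollary 1).

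Like Mirzasoleiman et al. (2015) and Crawford (2021), we consider the insertion of every element of an optimal solution rather than only the best insertion. The new ingredient is a potential function for the whole population. It is the logarithm of a hypervolume indicator (Zitzler and Thiele, 1998) in coordinates that measure the progress of a solution and its lead over a greedy schedule. Our lower bounds rest on showing that the population becomes large, an approach that Doerr et al. (2025) used for benchmark functions. The instance in Section 4.1 modifies the construction of Nemhauser and Wolsey (1978), in which most sets of equal size have equal value.

Section 2 fixes the notation and describes the algorithm. Section 3 treats the empty initial solution and Section 4 the random one. Section 5 lists questions that remain open.

## 2 Preliminaries

### 2.1 Submodular Functions

We identify a bit string $x\in\{0,1\}^n$ with the set of its 1-bits, denote its size by $|x|$, and write $x+v$ for $x\cup\{v\}$. We assume $\mathrm{OPT}>0$, as otherwise every feasible solution is optimal. By monotonicity, there is an optimal solution $O$ with exactly $r$ elements. Monotonicity and submodularity give, for every $x$,

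$$\sum_{v\in O}\bigl(f(x+v)-f(x)\bigr)\ \ge\ f(x\cup O)-f(x)\ \ge\ \mathrm{OPT}-f(x). \tag{1}$$

A function is submodular iff the marginal value $f(x+v)-f(x)$ of each $v\notin x$ does not increase when other elements are added to $x$ (Nemhauser et al., 1978). We write $(u)_+=\max\{u,0\}$ and read $1/0$ as $\infty$.

### 2.2 Algorithm

Let $z(x)=f(x)$ if $|x|\le r$, and $z(x)=-1$ otherwise. The GSEMO maximizes $z$ and the number of 0-bits. Thus $y$ *dominates* $x$ if $z(y)\ge z(x)$ and $|y|\le|x|$, and it does so *strictly* if at least one of these inequalities is strict.

**Algorithm 1** GSEMO

1. Choose an initial solution $x$ and set $P\leftarrow\{x\}$.
2. Repeat:
   - Choose $x\in P$ uniformly at random.
   - Create $y$ by flipping each bit of $x$ independently with probability $1/n$.
   - If no member of $P$ strictly dominates $y$, remove all members dominated by $y$ and add $y$ to $P$.

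The initial solution is either $0^n$ or uniformly distributed in $\{0,1\}^n$. Time is the number of iterations, and $P_t$ is the population after $t$ iterations. The following facts are immediate from the definition.

- **(F1)** Every solution generated so far is dominated by a member of $P_t$. No member dominates another, so the members have distinct sizes and distinct $z$-values.
- **(F2)** Until a feasible solution is generated, $|P_t|=1$. From then on all members are feasible, and $|P_t|\le r+1$.
- **(F3)** The probability of selecting a given member and flipping exactly one given bit is at least $1/(en|P_t|)$.

We use the additive drift theorem (He and Yao, 2001) in the following form. Let $(\Phi_t)$ be a bounded non-negative process and let $T$ be the first time at which it is zero. If the expectation of $\Phi_t-\Phi_{t+1}$, conditional on the history, is at least $d>0$ whenever $t<T$, then $\mathrm E[T]\le \mathrm E[\Phi_0]/d$.

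## 3 Monotone Submodular Functions with an Empty Initial Solution

In this section, the GSEMO starts from $0^n$. We make no attempt to optimize constants.

### 3.1 Lower Bound for the GSEMO

Fix a set $O$ of size $r$, and let $o(x)=|x\cap O|$ and $m=\lfloor r/4\rfloor$. Consider

$$f(x)=o(x)+\min\{|x\setminus O|,\,m\}.$$

This function is monotone and submodular, and $\mathrm{OPT}=r$. We have $f(x)\le|x|$ for all $x$, with equality if $|x|\le m$. Hence a solution of size at most $m$ is never strictly dominated, and each of the sizes $0,\dots,m$ stays in the population once it has appeared. These individuals slow down the collection of elements of $O$.

**THEOREM 1:** *For $1\le r\le 2^{-16}n$, there is a monotone submodular function on which the GSEMO, started from $0^n$ under a uniform constraint of size $r$, needs expected time $\Omega(nr)$ even to find a $1/2$-approximation.*

**PROOF:** We use the function above. Let $\theta=\lfloor 2^{-16}nr\rfloor$ and $C_t=\sum_{i<t}1/|P_i|$.

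We first bound $C_\theta$. Suppose that one of the sizes $1,\dots,m$ is missing from $P_t$. By (F3), the smallest missing size is created with probability at least $(n-m)/(en|P_t|)\ge 1/(3|P_t|)$. This can happen at most $m$ times. The iterations with a missing size therefore contribute at most $3m\le r$ to $C_\theta$ in expectation, and at most $4r$ with probability at least $3/4$. In all other iterations, $|P_t|\ge m+1>r/4$. So with probability at least $3/4$,

$$C_\theta\le 4r+4\theta/r\le 2^{-13}n. \tag{2}$$

Next we measure progress. Let $M_i(t)$ be the largest value of $o(x)$ among the solutions of size at most $i$ generated up to time $t$. Set

$$w(x)=2^{8o(x)-|x|},\qquad Y_t=\sum_{i=0}^r2^{8M_i(t)-i}.$$

Then $Y_0<2$, and $\sum_{x\in P_t}w(x)\le Y_t$ by (F1) and (F2). An offspring $y$ increases $Y_t$ by at most $\sum_{i\ge|y|}2^{8o(y)-i}=2w(y)$.

Let $x$ be the parent, and suppose that exactly $k$ of the at most $2r$ bits in $x\cup O$ flip. If $k=0$, then $o(y)=o(x)$ and $|y|\ge|x|$, so $Y_t$ does not change. A given $k\ge1$ occurs with probability at most $(2r/n)^k$ and implies $w(y)\le128^kw(x)$. Since $\sum_{k\ge1}(256r/n)^k\le512r/n$, averaging over the parent gives

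$$\mathrm E[Y_{t+1}\mid\text{history}]\le Y_t\left(1+\frac{1024\,r}{n|P_t|}\right).$$

Thus $Y_t\exp(-1024\,rC_t/n)$ is a non-negative supermartingale. By Markov's inequality, it is below $8$ at time $\theta$ with probability at least $3/4$. Together with (2), this shows that $Y_\theta<8e^{r/8}$ with probability at least $1/2$.

A $1/2$-approximation contains at least $q=\lceil r/4\rceil$ elements of $O$. If one has been generated by time $\theta$, then

$$Y_\theta\ge2^{8q-r}\ge2^{4q}\ge8\cdot2^{r/4}>8e^{r/8}.$$

Hence more than $\theta$ iterations are needed with probability at least $1/2$. □

### 3.2 Upper Bound for the GSEMO

Now let $f$ be any monotone submodular function and let $O$ be an optimal solution of size $r$. For use in Section 4, we fix an integer $0\le s<r$ and only assume that the population has a member of size at most $s$. The empty initial solution corresponds to $s=0$.

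Let $r\ge2$ and $\beta=1+1/(2r)$. For a feasible solution $x$, define its *progress*, *surplus*, and *width* by

$$h(x)=-r\ln\left(1-\frac{f(x)}{\mathrm{OPT}}\right),\qquad D(x)=h(x)-\beta(|x|-s)+\frac12,\qquad W(x)=r^{h(x)/r}.$$

We call a feasible solution *good* if $h(x)\ge r-\beta s$. This includes optimal solutions, for which $h(x)=\infty$. For $s=0$, the good solutions are exactly the $(1-1/e)$-approximations.

If $|x|=r$, then $D(x)=h(x)-(r-\beta s)$. Every feasible solution that is not good therefore satisfies

$$1\le W(x)\le r,\qquad D(x)\le r+\tfrac12,\qquad\text{and}\qquad D(x)>0\ \Rightarrow\ |x|<r. \tag{3}$$

To such a solution we assign the box $(0,W(x)]\times(0,D(x)]$, which is empty if $D(x)\le0$. For a set $P$ of such solutions, the *hypervolume* $V(P)$ is the area of the union of their boxes. If $y$ dominates $x$, then the box of $y$ contains the box of $x$.

Inserting an element of $O$ increases the progress by at least $\beta$ on average. If the gains are evenly distributed, many insertions widen a box a little. If they are concentrated on few elements, these insertions are rare but enlarge the box a lot. The next lemma shows that the logarithm of the hypervolume grows fast enough in every case.

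**LEMMA 1:** *Let $r\ge2$, and let $P$ be a population of feasible solutions, none of them good, with $V(P)>0$. Let $\mathcal E$ be the set of pairs $(x,v)$ with $x\in P$, $D(x)>0$, and $v\in O\setminus x$. Then $x+v$ is feasible for all $(x,v)\in\mathcal E$. If none of these solutions is good, then*

$$\sum_{(x,v)\in\mathcal E}\log_r\frac{V(P\cup\{x+v\})}{V(P)}\ \ge\ 1.$$

**PROOF:** Feasibility follows from (3). All terms of the sum are non-negative.

Let $x_1,\dots,x_k$ be the members whose boxes are non-empty and maximal under inclusion. Number them so that their widths and surpluses satisfy $W_1<\dots<W_k$ and $D_1>\dots>D_k>D_{k+1}:=0$. The union of all boxes is the disjoint union of the strips $(0,W_j]\times(D_{j+1},D_j]$. Strip $j$ has height $\delta_j=D_j-D_{j+1}$ and makes up the fraction $\pi_j=W_j\delta_j/V(P)$ of the area. Since $\sum_j\pi_j=1$, it suffices to show that the pairs $(x_j,v)$ contribute at least $\pi_j$.

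Fix $j$ and write $x,\delta,\pi$ for $x_j,\delta_j,\pi_j$. For each $v\in O$, let

$$g_v=h(x+v)-h(x),\qquad u_v=g_v-\beta,\qquad p_v=\pi\left(1+\frac{u_v}{\delta}\right)_+,\qquad G_v=\log_r\frac{V(P\cup\{x+v\})}{V(P)}.$$

Here $g_v\ge0$, and $g_v=G_v=0$ if $v\in x$. We have to prove $\sum_{v\in O}G_v\ge\pi$.

*The average gain.* Let $q_v=(f(x+v)-f(x))/(\mathrm{OPT}-f(x))\in[0,1)$. By (1), $\sum_{v\in O}q_v\ge1$, and the Cauchy–Schwarz inequality gives $\sum_{v\in O}q_v^2\ge1/r$. As $g_v=-r\ln(1-q_v)\ge r(q_v+q_v^2/2)$, we obtain $\sum_{v\in O}g_v\ge r+1/2=\beta r$. That is,

$$\sum_{v\in O}u_v\ge0. \tag{4}$$

*The effect of one insertion.* Let $v\notin x$. The solution $x+v$ has width $r^{g_v/r}W_j$ and surplus $D_j+u_v$. The part of its box above height $D_{j+1}$ thus has area $r^{g_v/r}p_vV(P)$. The portion of this part to the right of $W_j$ has area $(r^{g_v/r}-1)p_vV(P)$. This portion meets no box of $P$, because every box wider than $W_j$ has height at most $D_{j+1}$. Consequently,

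$$r^{G_v}\ge\max\left\{p_v\,r^{g_v/r},\ \ 1-p_v+p_v\,r^{g_v/r}\right\}.$$

For $p_v\le1$, the second expression is at least $r^{p_vg_v/r}$ by the weighted inequality of arithmetic and geometric means. Hence

$$G_v\ge\frac{p_vg_v}{r}\quad\text{if }p_v\le1,\qquad\qquad G_v\ge\frac{g_v}{r}+\log_rp_v\quad\text{if }p_v>1. \tag{5}$$

This also holds for $v\in x$, where $g_v=0$ and $p_v\le\pi\le1$.

If $p_v>r$ for some $v$, then $G_v\ge1\ge\pi$ and we are done. So assume $p_v\le r$ for all $v$. For $1\le p\le r$, concavity gives $\log_rp\ge(p-1)/(r-1)\ge(p-1)/r$. Both cases of (5) now yield

$$rG_v\ge p_v+(g_v-1)\min\{p_v,1\}. \tag{6}$$

*A linear lower bound.* We claim that every $v\in O$ satisfies

$$rG_v\ge\pi\left(1+u_v+\frac{u_v}{\delta}\right). \tag{7}$$

If $u_v\ge0$, then $p_v=\pi(1+u_v/\delta)$, $\min\{p_v,1\}\ge\pi$, and $g_v-1\ge u_v$. So (7) follows from (6).

If $u_v<0$, then $p_v\le1$ and $g_v\ge(1+u_v)_+$. So (6) gives

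$$rG_v\ge g_vp_v\ge\pi(1+u_v)_+(1+u_v/\delta)_+.$$

This implies (7), since $(1-a)_+(1-b)_+\ge1-a-b$ for all $a,b\ge0$.

Summing (7) over the $r$ elements of $O$ and applying (4) gives $\sum_{v\in O}G_v\ge\pi$. □

**LEMMA 2:** *Let $r\ge1$ and $0\le s<r$. From any population that has a member of size at most $s$, the GSEMO finds a $(1-e^{-1+\beta s/r})$-approximation in expected time at most $5en(r+1)$, where $\beta=1+1/(2r)$.*

**PROOF:** If $r=1$, then $s=0$ and $0^n$ stays in the population. By (F3), the best singleton is created in expected time at most $2en$.

Let $r\ge2$. The required approximations are exactly the good solutions. By (F2), all members are feasible. As long as none of them is good, (F1) shows that $V(P_t)$ does not decrease. A member of size at most $s$ has width at least $1$ and surplus at least $1/2$. With (3), we get

$$r^{-1}\le\tfrac12\le V(P_t)\le r\left(r+\tfrac12\right)\le r^3.$$

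Define $\Phi_t=0$ if $P_t$ contains a good solution, and $\Phi_t=4-\log_rV(P_t)\in[1,5]$ otherwise. This process never increases.

Suppose $\Phi_t>0$, and let $\mathcal E$ be the set from Lemma 1 for $P_t$. For each $(x,v)\in\mathcal E$, consider the event that $x$ is selected and exactly the bit $v$ flips. These events are disjoint, and each has probability at least $1/(en(r+1))$.

If one of these events creates a good solution, it decreases $\Phi_t$ by at least $1$. Otherwise, (F1) shows that the event for $(x,v)$ leads to $V(P_{t+1})=V(P_t\cup\{x+v\})$, and by Lemma 1 the corresponding decreases add up to at least $1$. In both cases the expected decrease is at least $1/(en(r+1))$. Since $\Phi_0\le5$, the additive drift theorem proves the claim. □

**THEOREM 2:** *Let $f$ be monotone and submodular, and let $1\le r\le n$. Started from $0^n$ under a uniform constraint of size $r$, the GSEMO finds a $(1-1/e)$-approximation in expected time at most $5en(r+1)$. For every integer $k\ge1$, it does so within $k\lceil10en(r+1)\rceil$ iterations with probability at least $1-2^{-k}$.*

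**PROOF:** The first statement is Lemma 2 with $s=0$. The solution $0^n$ is never removed, so the lemma applies at the beginning of every block of $\lceil10en(r+1)\rceil$ iterations. By Markov's inequality, each block fails with conditional probability at most $1/2$. □

Theorems 1 and 2 show that the worst-case expected time from $0^n$ is $\Theta(nr)$ for $r\le2^{-16}n$.

## 4 Monotone Submodular Functions with a Random Initial Solution

With a random initial solution and $r$ well below $n/2$, the GSEMO enters the feasible region from above and only gradually discovers smaller solutions. We show that this descent determines the worst-case runtime for $r\le n^{1-\gamma}$.

### 4.1 Lower Bound for the GSEMO

We construct a function on which the elements of the optimal solution stand out in small solutions, but look like all other elements in typical large solutions.

Let $r\ge10^{12}$, $\rho:=r/n\le10^{-12}$, and $0\le\varepsilon\le10^{-12}$. Set

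$$\eta=\max\{\varepsilon,\ r^{-1/2},\ \rho^{1/2}\},\qquad a=\lceil6\sqrt\eta\,r\rceil,\qquad b=\lceil\eta r\rceil,\qquad R=r-b,\qquad\lambda=1-1/R.$$

Since $\eta\le10^{-6}$ and $\eta r\ge\sqrt r$, these parameters satisfy

$$\sqrt r\le b\le a,\qquad b+1\le2\eta r,\qquad R-1\ge r/2,\qquad a+b\le7\sqrt\eta\,r. \tag{8}$$

For integers $j\ge0$ and $0\le i\le r$, define

$$\psi(j)=\lambda^{\max\{j,a\}}\left(1+\frac{(a-j)_+}{R}\right),\qquad\chi(i)=\lambda^{\min\{i,b\}}\left(1-\frac{(i-b)_+}{R}\right).$$

Fix a set $O$ of size $r$ and let

$$f(x)=\psi(0)-\psi(|x\setminus O|)\,\chi(|x\cap O|). \tag{9}$$

We call $x$ *plain* if $a+b\le|x|\le r$ and $|x\cap O|\le b$.

**LEMMA 3:** *The function (9) is monotone and submodular with $f(\emptyset)=0$. Every plain solution $x$ satisfies*

$$f(x)=\psi(0)-\lambda^{|x|}<(1-1/e-\varepsilon)\,\mathrm{OPT}.$$

**PROOF:** Both $\psi$ and $\chi$ are non-negative. Their differences

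$$\psi(j)-\psi(j+1)=\lambda^{\max\{j,a\}}/R,\qquad\chi(i)-\chi(i+1)=\lambda^{\min\{i,b\}}/R$$

are positive and non-increasing. Let $j=|x\setminus O|$ and $i=|x\cap O|$. The marginal value of a new element is $(\psi(j)-\psi(j+1))\chi(i)$ if it lies outside $O$, and $\psi(j)(\chi(i)-\chi(i+1))$ if it lies in $O$. Both expressions are non-negative and non-increasing in $i$ and $j$. Hence $f$ is monotone and submodular. From $\chi(0)=1$ and $\chi(r)=0$, we get $f(\emptyset)=0$ and $\mathrm{OPT}=f(O)=\psi(0)$.

A plain solution has $j\ge a$ and $i\le b$, which gives the formula for $f(x)$. Let $\sigma=a/R$, so that $6\sqrt\eta\le\sigma\le1$. Using $\sigma-\ln(1+\sigma)\ge\sigma^2/4$ and (8), we obtain

$$\psi(0)\le e^{-\sigma}(1+\sigma)\le e^{-9\eta},\qquad\lambda^r\ge e^{-r/(R-1)}=e^{-1-(b+1)/(R-1)}\ge e^{-1-4\eta}.$$

Therefore $f(x)/\mathrm{OPT}\le1-e^{-1+5\eta}\le1-1/e-5\eta/e<1-1/e-\varepsilon$. □

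**THEOREM 3:** *There is an absolute constant $c>0$ such that the following holds for all $1\le r\le cn$ and $0\le\varepsilon\le c$. There is a monotone submodular function on which the GSEMO, started from a uniformly random solution under a uniform constraint of size $r$, needs expected time*

$$\Omega\bigl(n\log(n/r)+nr\log\min\{r,\ n/r,\ 1/\varepsilon\}\bigr)$$

*to find a $(1-1/e-\varepsilon)$-approximation.*

**PROOF:** Let $c=10^{-12}$. The first term is a lower bound for every function. To see this, let $t_0=\lfloor(n-1)\ln(n/(32r))\rfloor$ and count the bits that are initially $1$ and flip in none of the first $t_0$ mutations. Their number is binomially distributed with mean $\frac n2(1-1/n)^{t_0}\ge16r$. By Chebyshev's inequality, it exceeds $r$ with probability at least $3/4$. In that case no feasible solution is generated up to time $t_0$.

For $r<10^{12}$, the second term is $\mathcal O(n)$ and we are done. Otherwise we use the function (9) and set

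$$\Lambda=\ln\frac{r}{4(a+b)},\qquad\theta=\left\lfloor\frac{nr\Lambda}{6400}\right\rfloor.$$

By (8) and $\eta\le10^{-6}$,

$$\Lambda\ge\ln\frac1{28\sqrt\eta}\ge\frac14\ln\frac1\eta\ge\frac18\ln\min\{r,\ n/r,\ 1/\varepsilon\}.$$

By Lemma 3, it suffices to show that, with probability at least $1/2$, all feasible solutions generated up to time $\theta$ are plain.

*A reference run.* Run the GSEMO with the same constraint and the same random choices on the function $x\mapsto|x|$. On plain solutions, both this function and $f$ are non-negative and strictly increasing functions of the size. The two runs therefore agree as long as every feasible solution generated is plain. From now on, we consider only the reference run.

In this run, feasible solutions of different sizes do not dominate each other. So every feasible size stays in the population once it has appeared. Let

$$\ell_t=\min\Bigl\{r+1,\ \min_{x\in P_t}|x|\Bigr\}.$$

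This sequence is non-increasing. For $0\le u<i$, a parent of size $i$ produces an offspring of size at most $u$ with probability at most

$$\binom{i}{i-u}n^{-(i-u)}=\prod_{k=1}^{i-u}\frac{u+k}{kn}\le\left(\frac{u+1}{n}\right)^{i-u}. \tag{10}$$

Suppose $1\le\ell_t\le r$. There is at most one member of each size $\ell_t+d$ with $d\ge0$. Summing (10) over these members and over $u=\ell_t-k$ with $1\le k\le\ell_t$ gives

$$\mathrm E[\ell_t-\ell_{t+1}\mid\text{history}]\le\frac1{|P_t|}\sum_{d\ge0}\sum_{k\ge1}\left(\frac{\ell_t}{n}\right)^{d+k}\le\frac{2\ell_t}{n|P_t|}. \tag{11}$$

We now define four failure events, each of probability at most $1/8$.

*Failure 1: The initial solution is feasible.* By Chebyshev's inequality, this has probability at most $4/n$.

*Failure 2: One of the first $\theta$ iterations decreases $\ell_t$ by at least $b$, or creates a feasible solution with more than $b$ elements of $O$.* By (10), the former has probability at most $\rho^b$ per iteration. For the latter, note that the distribution of the reference run is invariant under permutations of the bits. Conditional on its size, the offspring of a fixed iteration is thus a uniformly random set. It is feasible and contains at least $b$ elements of $O$ with probability at most

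$$\binom rb\rho^b\le\left(\frac{e\rho}{\eta}\right)^b\le(e\sqrt\rho)^b\le\rho^{b/4}.$$

Since $\theta\le nr^2=r^3/\rho$, the union bound gives a failure probability of at most $2r^3\rho^{b/4-1}\le4r^32^{-\sqrt r/4}\le1/8$.

*Failure 3: The first $N=\lfloor r/200\rfloor$ descents decrease $\ell_t$ by at least $r/4$ in total.* Here a *descent* is an iteration with $\ell_{t+1}<\ell_t\le r$. If $1\le\ell_t\le r$, a descent has probability at least $\ell_t/(en|P_t|)$ by (F3). By (11), the expected decrease in such an iteration is at most $2e<6$ times the probability of a descent. Summing over the iterations up to the $N$th descent shows that the expected total decrease is at most $6N$. By Markov's inequality, the failure probability is at most $24N/r\le1/8$.

*Failure 4: The following sum $S$ is at least $\Lambda$.* Let $S$ be the sum of $\ln(\ell_t/\ell_{t+1})$ over all $t<\theta$ with

$$a+b\le\ell_t\le r/2,\qquad|P_t|\ge r/200,\qquad\ell_t-\ell_{t+1}<b.$$

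For these $t$ we have $\ell_{t+1}\ge\ell_t/2$, and hence $\ln(\ell_t/\ell_{t+1})\le2(\ell_t-\ell_{t+1})/\ell_t$. By (11), each iteration contributes at most $800/(nr)$ to $S$ in expectation. So $\mathrm E[S]\le\Lambda/8$, and the failure probability is at most $1/8$.

With probability at least $1/2$, no failure occurs. Assume this, and suppose for a contradiction that $\ell_\theta<a+b$. Without Failures 1 and 2, the first value of $\ell_t$ that is at most $r$ is at least $3r/4$, and the first value that is at most $r/2$ is at least $r/4$. Without Failure 3, at least $N+1$ descents are needed to reach $\ell_t\le r/2$. Each of them adds a new size to the population, so $|P_t|\ge r/200$ from then on.

Thus every $t<\theta$ with $a+b\le\ell_t\le r/2$ is counted in $S$. The sum telescopes to at least $\ln(r/4)-\ln(a+b)=\Lambda$, which is Failure 4. This contradiction shows that $\ell_\theta\ge a+b$.

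By (F1), no solution of size less than $a+b$ has been generated. As Failure 2 does not occur, all feasible solutions generated up to time $\theta$ are plain. □

### 4.2 Upper Bound for the GSEMO

By Lemma 2, it only remains to wait for a sufficiently small solution. This step follows the first part of the proof of Friedrich and Neumann (2015, Theorem 2), with the population sizes from (F2).

**THEOREM 4:** *Let $f$ be monotone and submodular, $1\le r\le n$, and $0\le\varepsilon\le1/2$. From any initial solution, the GSEMO finds a $(1-1/e-\varepsilon)$-approximation under a uniform constraint of size $r$ in expected time at most*

$$en\ln(n/r)+en(r+1)\bigl(6+\ln\min\{r,1/\varepsilon\}\bigr).$$

*In particular, it finds a $(1-1/e)$-approximation in expected time $\mathcal O(n(\log n+r\log r))$.*

**PROOF:** Let $s=\lfloor\varepsilon r\rfloor$, and let $\ell$ be the smallest size in the population. By (F1) and (F3), $\ell$ never increases, and it decreases with probability at least $\ell/(en|P_t|)$. By (F2), the expected time until $\ell\le s$ is at most

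$$\sum_{\ell=r+1}^n\frac{en}{\ell}+\sum_{\ell=s+1}^r\frac{en(r+1)}{\ell}\le en\ln\frac nr+en(r+1)\left(1+\ln\frac r{s+1}\right).$$

Moreover, $r/(s+1)\le\min\{r,1/\varepsilon\}$.

By Lemma 2, the ratio $1-e^{-1+\beta s/r}$ is reached after at most $5en(r+1)$ further iterations in expectation. For $s=0$, this ratio is $1-1/e$. For $s\ge1$, we have $r\ge2$ and $\beta\le5/4$, so

$$e^{-1+\beta s/r}-e^{-1}\le\beta\varepsilon\,e^{-1+\beta\varepsilon}\le\tfrac54e^{-3/8}\varepsilon\le\varepsilon.\qquad\square$$

If $r\le n^{1-\gamma}$, then $n/r\ge n^\gamma\ge r^\gamma$, and the bounds of Theorems 3 and 4 agree up to a factor that depends only on $\gamma$.

**COROLLARY 1:** *Let $\gamma\in(0,1)$ be a constant, $1\le r\le n^{1-\gamma}$, and $0\le\varepsilon\le c$, with $c$ as in Theorem 3. In the worst case over monotone submodular functions, the expected time of the randomly initialized GSEMO to find a $(1-1/e-\varepsilon)$-approximation under a uniform constraint of size $r$ is*

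$$\Theta\bigl(n\log n+nr\log\min\{r,1/\varepsilon\}\bigr).$$

*For $\varepsilon=0$, this is $\Theta(n(\log n+r\log r))$.*

The upper bounds carry over to both applications that Friedrich and Neumann (2015) give for their theorem. In Max-$r$-Cover, one selects $r$ out of $n$ sets with the largest possible union. In hypervolume subset selection, one selects $r$ out of $n$ points with the largest possible dominated volume. Both objectives are monotone and submodular (for the second, see Ulrich and Thiele, 2012).

**COROLLARY 2:** *For Max-$r$-Cover and for hypervolume subset selection, the GSEMO finds a $(1-1/e)$-approximation after an expected number of $\mathcal O(n(\log n+r\log r))$ evaluations. Started from $0^n$, it needs $\mathcal O(nr)$ evaluations in expectation.*

## 5 Discussion and Open Problems

For monotone submodular functions under a uniform constraint, the GSEMO started from the empty set reaches the ratio $1-1/e$ with the same order of evaluations as the greedy algorithm. A random start can cost an additional factor of order $\log r$, because the elements of the optimal solution may be recognizable only in small solutions. Several questions remain.

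- For a random start and $n^{1-o(1)}\le r\le cn$, our bounds for the ratio $1-1/e$ are $\Omega(nr\log(n/r))$ and $\mathcal O(nr\log r)$. We do not know the correct order in this range.
- The lower bounds are worst-case statements with very small constants. Specific problems such as hypervolume subset selection may allow smaller upper bounds.
- Lemma 1 uses submodularity only through inequality (1). It would be interesting to know whether a similar hypervolume argument works for general matroid constraints, where an insertion may require a deletion.
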